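# A Short Proof of Token-Level Privacy for $d_\chi$-Stencil

Claude

*Autonomous unpublished manuscript*

## Abstract

Text intended for a remote language model can be sanitized before it leaves the user's device. The $d_\chi$-Stencil mechanism of Harel, Gilboa and Pinter does this by averaging neighboring embeddings, adding Laplace noise and rounding to tokens. Their main theorem asserts $2\epsilon$-$d_\chi$-privacy for the Euclidean and the cosine distance. We prove the Euclidean guarantee in a few lines, with the same constant and for all parameters, replacing their boundary analysis by a comparison with a single one-sided sum of weights. The proof covers both Euclidean and cosine rounding. The assertion for the cosine distance is false as stated, even for unit embeddings. We give a two-token counterexample and a corrected guarantee whose dependence on the spacing of the embeddings has optimal order.

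## 1 Introduction

A prompt sent to a hosted language model is visible to the provider and to anyone who intercepts it. A user who trusts neither can randomize the prompt locally. The standard measure of the resulting protection is $d_\chi$-privacy (Chatzikokolakis et al., 2013), under which two prompts are harder to tell apart the closer they are.

For a mechanism that perturbs each token separately, the analysis is immediate. In $d_\chi$-Stencil (Harel et al., 2025), however, a token affects every output position whose window contains it. Windows near the ends of the text are cut off and renormalized, which amplifies the influence of the tokens left in them. Bounding this amplification is the main difficulty in proving privacy.

In this work, we bound it without treating the ends separately. Let $S$ be the weight of a window that extends to one side only. Every window has weight at least $S$, and every token hands out weight at most $2S$. The ratio is the factor $2$ in the guarantee. The complete argument is Lemma 1 and Theorem 1 in §3.3, and it uses no outside results.

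Theorem 1 of Harel et al. (2025) also claims the same bound when the distance between inputs is the cosine distance. **We do not prove that clause, because it is false.** In §4 we refute it and derive valid replacements.

## 2 Proving Privacy for Text

Calibrating noise to the sensitivity of a function goes back to Dwork et al. (2006), and Chatzikokolakis et al. (2013) extended the method to general metrics. Fernandes et al. (2019) and Feyisetan et al. (2020) applied it to word embeddings, using multivariate Laplace noise. The density comparison in our Theorem 1 is their standard argument. Feyisetan et al. also point out that the final rounding is only post-processing.

Context was brought in by the deterministic Stencil mechanism (Harel et al., 2024). Harel et al. (2025) added noise and gave the only privacy proof for the combined mechanism that we know of. We take from them the reduction to the total contribution of one token, and the idea that the factor $2$ reflects the two sides of a window. They bound the contribution by comparing the normalizers of nearby windows in pairs. This requires tracking the left and right lengths of a truncated window, and following an auxiliary set of tokens through two ranges of positions. Our lemma needs none of these steps, and the window size does not appear in its proof.

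For data on a sphere, privacy is commonly stated in the angular or chordal metric (Weggenmann and Kerschbaum, 2021; Tian et al., 2026). One of our replacements for the cosine clause adopts these metrics.

## 3 Privacy of Context Averaging

We first describe the averaging step, then the randomized mechanism, and then prove its privacy.

### 3.1 The Stencil Average

Let $\mathbf E$ map a finite vocabulary $\mathcal V$ to $\mathbb R^\ell$. An input of $N$ tokens gives a sequence of embeddings $x=(x_1,\dots,x_N)$. Position $i$ receives the average

$$r_i=\sum_{j=1}^N f_{i,j}\,x_j,\qquad f_{i,j}=\frac{g(|i+s-j|)}{F_i},\qquad F_i=\sum_{j=1}^N g(|i+s-j|).$$

Here $s\in\{0,\tfrac12\}$, and $g:[0,\infty)\to[0,\infty)$ is any non-increasing function with $g(s)>0$.

The weights analyzed by Harel et al. (2025, §3.4), with window size $L$ and width $\sigma$, are the case

$$s=0,\qquad g(u)=e^{-u^2/2\sigma^2}\ \text{ for } u\le L/2,\qquad g(u)=0\ \text{ for } u>L/2.$$

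Their experiments also use even windows, whose peak is shared by a token and its neighbor. These fall outside the symmetry assumption of their proof. We model them by $s=\tfrac12$, reversing the text if the neighbor is on the left.

### 3.2 The $d_\chi$-Stencil Mechanism

Let $\mathbf p_1,\dots,\mathbf p_N$ be independent vectors in $\mathbb R^\ell$ with the Laplace density $ce^{-\epsilon\|v\|}$, where $\|\cdot\|$ is the Euclidean norm and $c$ is the normalizing constant. The mechanism outputs

$$M(x)=\big(D(r_1+\mathbf p_1),\dots,D(r_N+\mathbf p_N)\big),$$

where $D:\mathbb R^\ell\to\mathcal V$ is a fixed measurable rounding rule. Harel et al. round to the nearest token in Euclidean or cosine distance.

As in their theorem, $D$ sees only the noisy vector. Steps that consult the input again, such as copying stopwords or forbidding the original token, are not part of $M$.

### 3.3 Privacy for the Euclidean Distance

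The mechanism is *$K$-$d_\chi$-private for a distance $d$* if all inputs $x,x'$ of length $N$ and all outputs $y$ satisfy

$$\Pr[M(x)=y]\le e^{K\,d(x,x')}\Pr[M(x')=y].$$

In this subsection the distance is the metric $d_2(x,x')=\sum_j\|x_j-x'_j\|$ on $(\mathbb R^\ell)^N$. We first bound the *contribution* $C_j=\sum_i f_{i,j}$ of the $j$-th token.

**Lemma 1.** *$C_j\le 2$ for every $j$.*

*Proof.* Put $S=\sum_{k=0}^{N-1}g(k+s)>0$.

Fix $i$, and number the positions $i,i-1,\dots,1,i+1,\dots,N$, in this order, by $k=0,\dots,N-1$. The position $j$ numbered $k$ has $|i-j|\le k$, so $g(|i+s-j|)\ge g(k+s)$. Summing over $k$ gives $F_i\ge S$.

Now fix $j$. As $i$ varies, $|i+s-j|$ takes values in $\{s,1+s,\dots,N-1+s\}$, each at most twice. Hence

$$C_j\le\frac1S\sum_{i=1}^N g(|i+s-j|)\le\frac{2S}{S}=2.\qquad\blacksquare$$

**Theorem 1.** *For any $\ell,N\ge0$, any table $\mathbf E$, any weights as in §3.1 (in particular, any $L$ and $\sigma$), any rounding rule $D$ and any $\epsilon>0$, the mechanism $M$ is $2\epsilon$-$d_\chi$-private for $d_2$.*

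*Proof.* If $\ell=0$ or $N=0$, then $x=x'$ and there is nothing to prove. Otherwise, let $r,r'$ be the sequences of averages of $x,x'$. The triangle inequality and Lemma 1 give

$$d_2(r,r')\le\sum_{i,j}f_{i,j}\|x_j-x'_j\|=\sum_j C_j\|x_j-x'_j\|\le 2\,d_2(x,x').$$

The noisy sequence $(r_i+\mathbf p_i)_{i\le N}$ has density $c^Ne^{-\epsilon d_2(z,r)}$ at $z\in(\mathbb R^\ell)^N$. Since $d_2(z,r')\le d_2(z,r)+2d_2(x,x')$,

$$c^Ne^{-\epsilon d_2(z,r)}\le e^{2\epsilon d_2(x,x')}\cdot c^Ne^{-\epsilon d_2(z,r')}.$$

Integrate over the set of $z$ that round to $y$. $\blacksquare$

**Remark 1.** The same count gives a smaller constant when $s=0$. The value $0$ then occurs only once, so $2$ can be replaced by $2-g(0)/S$ in both statements. For the widths $\sigma=0.5,\ 0.75,\ 1$ in the parameter study of Harel et al., the bound $S\le\sum_{k\ge0}e^{-k^2/2\sigma^2}$ puts this constant below $1.12,\ 1.31,\ 1.43$ respectively, for all $L$ and $N$.

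## 4 The Cosine Distance

Theorem 1 already covers the use of cosine distance for *rounding*. The remaining clause of Harel et al. (2025) uses it to *measure privacy*. It asserts $2\epsilon$-$d_\chi$-privacy for

$$d_C(x,x')=\sum_{j=1}^N CD(x_j,x'_j),\qquad CD(u,v)=1-\frac{\langle u,v\rangle}{\|u\|\,\|v\|}.$$

Their argument passes to unit vectors, for which

$$CD(u,v)=\tfrac12\|u-v\|^2,\tag{1}$$

and correctly notes that $CD(u,v)\le\|u-v\|$. It then replaces $d_2$ by $d_C$ in an upper bound, a step that needs the opposite inequality.

### 4.1 A Counterexample

The step cannot be repaired, even with a larger constant, as long as the constant is independent of the table.

**Proposition 1.** *Fix $\ell\ge2$, $N\ge1$, $\epsilon>0$, any weights as in §3.1, and either Euclidean or cosine rounding. There is $\kappa=\kappa(\ell,\epsilon)>0$ with the following property. For every $0<\delta\le1$, there is a table of two unit vectors at distance $\delta$ on which $K$-$d_\chi$-privacy for $d_C$ requires $K\ge\kappa/\delta$. In particular, $K=2\epsilon$ fails for small $\delta$.*

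*Proof.* Identify the two tokens with their embeddings

$$a=\Big(\tfrac\delta2,\sqrt{1-\tfrac{\delta^2}4},0,\dots,0\Big),\qquad b=\Big(-\tfrac\delta2,\sqrt{1-\tfrac{\delta^2}4},0,\dots,0\Big).$$

Both rounding rules return $a$ when the first coordinate is positive and $b$ when it is negative. Take $x=(a,\dots,a)$ and $x'=(b,\dots,b)$. Averaging leaves these sequences unchanged, and $d_C(x,x')=N\delta^2/2$ by (1).

The first coordinate $P$ of a noise vector has density

$$h(u)=\int_{\mathbb R^{\ell-1}}c\,e^{-\epsilon\sqrt{u^2+\|v\|^2}}\,dv,$$

which is positive, even and decreasing in $|u|$. Thus $q=\Pr[|P|<\delta/2]$ satisfies $\delta\,h(\tfrac12)\le q<1$. Each position independently outputs $a$ with probability $(1+q)/2$ on input $x$, and with probability $(1-q)/2$ on input $x'$. Privacy at the output $(a,\dots,a)$ therefore requires

$$K\cdot\frac{N\delta^2}{2}\ \ge\ N\ln\frac{1+q}{1-q}\ \ge\ 2Nq\ \ge\ 2N\delta\,h(\tfrac12).$$

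This is the claim with $\kappa=4h(\tfrac12)$. $\blacksquare$

For a numerical instance, take $\ell=2$ and $\epsilon=1$. Then $c=1/(2\pi)$, and $\sqrt{u^2+v^2}\le|u|+|v|$ gives $h(\tfrac12)\ge e^{-1/2}/\pi>0.19$. At $\delta=\tfrac14$ we need $K>3$, whereas the claimed value is $2$.

### 4.2 Corrected Guarantees

One can keep the constant and change the distance, or keep the distance and change the constant.

**Corollary 1.** *Suppose all embeddings are unit vectors. For any rounding rule:*

1. *$M$ is $2\epsilon$-$d_\chi$-private for the chordal distance $\sum_j\sqrt{2\,CD(x_j,x'_j)}$ and for the angular distance $\sum_j\arccos\langle x_j,x'_j\rangle$.*
2. *If distinct embeddings are at Euclidean distance at least $\delta>0$, then $M$ is $(4\epsilon/\delta)$-$d_\chi$-private for $d_C$.*

*Proof.* Let $u,v$ be embeddings. By (1), and because a chord is no longer than its arc,

$$\|u-v\|=\sqrt{2\,CD(u,v)}\le\arccos\langle u,v\rangle.$$

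Under the spacing assumption, $\|u-v\|$ is either $0$ or at least $\delta$, so

$$\|u-v\|\le\frac{\|u-v\|^2}{\delta}=\frac{2}{\delta}\,CD(u,v).$$

Sum each bound over the positions and apply Theorem 1. $\blacksquare$

By Proposition 1, the order $1/\delta$ in the second part is optimal for fixed $\ell\ge2$ and $\epsilon$.

## 5 Conclusion

The $2\epsilon$-$d_\chi$-privacy of $d_\chi$-Stencil for the Euclidean distance follows from the triangle inequality and two comparisons with one sum of weights. The argument applies to every text length, window size and rounding rule. The corresponding claim for the cosine distance is false. For unit embeddings, the constant $2\epsilon$ is valid for the chordal and angular distances, while a guarantee for the cosine distance must depend on the table.
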